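# COUNTING THE CYCLES OF WOLFE'S ALGORITHM ON RANDOM POINTS IN A POLYTOPE

Claude

*Autonomous unpublished manuscript*

Wolfe's nearest-point algorithm is analyzed for $m$ independent uniform points in a fixed polytope. On the flattened cubes used in his experiments, where he expected growth like $\log m$, the expected number of cycles has order exactly $\log\log m$. The upper bound holds in every polytope, provided the origin avoids finitely many hyperplanes and the algorithm starts at a vertex of the sample's convex hull. The order $\log\log m$ is also established for the simplex method with Dantzig's rule, on programs with a convexity constraint, data uniform in a cube, and a suitable fixed starting basis. The dimension is fixed throughout.

## 1. Introduction

We study here how the work of Wolfe's algorithm [14] grows with the number of points it is given, when those points are random. For $P=\{P_1,\dots,P_m\}$ in Euclidean $n$-space, the algorithm solves

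$$\operatorname{Min}\Big\{|X|^2: X=\sum_j w_jP_j,\ \sum_j w_j=1,\ w\ge0\Big\}.\tag{1.1}$$

Wolfe had no useful estimate for its number of cycles, and turned to experiment. He drew the points uniformly from a cube that was centered at the origin (Type 0), displaced (Type 1), or flattened and displaced along its short axis (Types 2 and 3, the hard cases). His hunch was that the count grows roughly as $\log m$.

The algorithm does exponentially better. For Types 2 and 3, with continuous sampling, its expected number of cycles lies between two positive multiples of $\log\log m$. The upper bound extends to arbitrary polytopes in general position, with a vertex start (Theorem 2.2). Both bounds hold for Dantzig's rule on the corresponding linear programs in a cube (Theorem 7.1). The constants depend on the dimension and on the distribution.

The source of the double logarithm is easily seen. Let the nearest point of the cube lie inside a facet, and let the current hyperplane have tilt $\delta$ against that facet. The next point chosen lies near a corner of the facet, at a height $t$ with $t^n/\delta^{n-1}\approx1/m$. If a bounded number of cycles brought the tilt down to $t$, then $m\delta$ would be replaced by $(m\delta)^{1-1/n}$, much as in interpolation search [12].

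Two things stand in the way of a proof. A linear rate of convergence would need about $\log(\delta/t)$ cycles for that reduction. Further, the current simplex can be almost flat, making the tilt very large. In Wolfe's problems the nearest point of the cube lies on every main diagonal of a facet, so such near-degeneracy cannot be assumed away.

In the worst case the algorithm is exponential. De Loera, Haddock and Rademacher [6] proved this for a variant, and Disser and Mosis [7] for Wolfe's own rule, by showing that it can simulate Dantzig's. The convergence estimates of [4, 11] depend on a prescribed accuracy and on the geometry of the sample. For our model the best earlier bound we know comes from counting: the hull has $O(\log^{n-1}m)$ vertices on average [1], which gives with high probability a power of $\log m$ whose exponent is of order $n^2$. Blair [2] obtained polylogarithmic bounds for the simplex method by a related count. The analyses of Borgwardt [3] and of Spielman and Teng [13] concern the shadow-vertex rule, and Dantzig's study of programs with a convexity constraint [5] rests on assumptions about the individual pivots. In Dolgopolik's experiments [8] the count for Wolfe's algorithm nearly levels off as $m$ grows.

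Section 2 states the results for Wolfe's algorithm. Section 3 removes the first obstacle by a deterministic bound that involves neither $m$ nor the accuracy. Section 4 gives the properties of the sample that remove the second. The upper bound is proved in Section 5 and the lower bound in Section 6. Section 7 treats the simplex method, and Section 8 lists what remains open.

## 2. Preliminaries

Write $A(Q)$ and $C(Q)$ for the affine and convex hulls of $Q$. An affinely independent set $Q$ is a *corral* if the point of least norm in $A(Q)$ has positive weights in $Q$.

At time $\tau$ the algorithm holds a corral $Q_\tau$ and its nearest point $X_\tau$. The first corral is a singleton, for which Wolfe takes the point of $P$ of least norm. The *price vector* is $Y_\tau=X_\tau$. (The two will differ in Section 7.) A point $Z_\tau\in P$ minimizing $Y_\tau^{\rm T}p$ is chosen, and its *depth* is

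$$\gamma_\tau=Y_\tau^{\rm T}(X_\tau-Z_\tau).$$

If $\gamma_\tau\le0$, the algorithm stops. Otherwise $Z_\tau$ is adjoined, and the current point moves straight toward the point of least norm in the affine hull of the current set. Whenever a weight falls to zero, that point is deleted and the motion is redirected; this is a *minor cycle*. The *major cycle* ends at a corral $Q_{\tau+1}\subseteq Q_\tau\cup\{Z_\tau\}$.

We denote by $T$ the number of major cycles. By [14, Section 3], $|X_\tau|$ strictly decreases and there are at most $T$ minor cycles. Also $Y_\tau^{\rm T}p=Y_\tau^{\rm T}X_\tau$ on $Q_\tau$, so that $|Q_\tau|\le n$ when $X_\tau\ne0$.

Let $f(Q)$ be half the squared distance from the origin to $A(Q)$. By convexity,

$$0<f(Q_\sigma)-f(Q_\tau)\le Y_\sigma^{\rm T}(X_\sigma-X_\tau)\qquad(\sigma<\tau).\tag{2.1}$$

Since $2f(Q)$ is a ratio of Gram determinants, $f(Q)$ is a ratio of polynomials of degree at most two in any one point of $Q$. If $p\in Q_\tau$ has weight $w_p$, differentiation of the minimum gives

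$$\nabla_p f(Q_\tau)=w_pY_\tau.\tag{2.2}$$

The following estimate is of the kind used in [4].

**Lemma 2.1** (Progress). *If $P$ lies in the unit ball, every major cycle has $Z_\tau\in Q_{\tau+1}$ and*

$$|X_\tau|^2-|X_{\tau+1}|^2\ge\frac{\gamma_\tau^2}{9(n+1)}.$$

*Proof.* The norm decreases, so $Q_{\tau+1}\not\subseteq Q_\tau$. Thus $Z_\tau\in Q_{\tau+1}$ and $X_{\tau+1}^{\rm T}(X_{\tau+1}-Z_\tau)=0$, whence

$$\gamma_\tau=(X_\tau-X_{\tau+1})^{\rm T}(X_\tau+X_{\tau+1}-Z_\tau)\le3|X_\tau-X_{\tau+1}|.$$

The current point travels along at most $n+1$ segments, each directed toward the nearest point of a flat containing it. On a segment of length $l$ its squared norm falls by at least $l^2$. Cauchy's inequality finishes the proof.

Now let $K$ be an $n$-dimensional polytope, scaled to lie in the unit ball, with $0\notin K$. Let $X^*$ be its nearest point, and put

$$d=|X^*|,\qquad U=X^*/d,\qquad h(p)=U^{\rm T}p-d,\qquad f^*=d^2/2.$$

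We call $h$ the *height*. Let $G$ be the face of $K$ on which $h=0$, let $k$ be its dimension, and put

$$q=n-k,\qquad u=m^{-1/q}.$$

We call $K$ *regular* if $X^*$ lies in the relative interior of $G$. It is *in general position* if, in addition, $X^*$ is not in the convex hull of $k$ or fewer vertices of $K$. For a given polytope, both conditions hold for all exterior positions of the origin off finitely many hyperplanes. Indeed, the positions whose nearest point lies in a given face are covered by sums of faces and their normal cones, and failure of either condition confines one summand to a set of lower dimension.

A *box* is a product of intervals. The flattened cubes of Types 2 and 3 are regular boxes with $q=1$. For $n\ge3$ they are not in general position.

The points $P_1,\dots,P_m$ are drawn independently from a density on $K$ that lies between two positive constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. Outside Section 3, constants depend only on $K$ and the bounds on the density. We may always suppose $m$ large.

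**Theorem 2.2** (Upper bound). *Suppose that either*

(a) *$K$ is a regular box, and the algorithm starts at the point of $P$ of least norm; or*

(b) *$K$ is any polytope in general position, and the algorithm starts at any vertex of $C(P)$.*

*Then there are constants $C,c>0$ such that, for $m\ge3$ and $x\ge0$,*

$$\Pr\{T>C\log\log m+x\}\le C\exp(-x^c).$$

*In particular, $\mathrm E\,T=O(\log\log m)$.*

**Theorem 2.3** (Lower bound). *In case* (a), *if $k\ge1$, then with probability tending to one*

$$T\ge(1-o(1))\frac{\log\log m}{\log(q+1)}.$$

Thus $\mathrm E\,T\asymp\log\log m$ for Types 2 and 3 in every dimension $n\ge2$. The same is true of Type 1 for every fixed displacement giving a regular box with $k\ge1$.

## 3. The bound: geometry

Nothing in this section is random, and constants depend only on $n$ and $c$.

**Theorem 3.1** (Deep cycles). *For every $n$ and $c>0$ there is an integer $N$ with the following property. Let $P$ be any finite set in the unit ball, $U$ a unit vector, $d$ a real number, and $t>0$. Put $h(p)=U^{\rm T}p-d$ and $a(p)=p-(U^{\rm T}p)U$. Then at most $N$ consecutive times satisfy*

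$$U^{\rm T}X_\tau\ge c,\qquad |h(Z_\tau)|\le t,\qquad \gamma_\tau\ge c\,\big(t+|a(X_\tau)|\big).\tag{3.1}$$

The proof finds, one after another, points that cannot leave the corral. It is loosely related to the argument of Kitahara and Mizuno [10], but needs no lower bound on the weights.

*Proof.* Write

$$x_\tau=U^{\rm T}X_\tau,\quad \eta_\tau=h(X_\tau),\quad R_\tau=a(X_\tau),\quad \pi_\tau=|X_\tau|^2-|X_{\tau+1}|^2.$$

Consider only intervals of times satisfying (3.1). A point *persists* on an interval if it belongs to every corral of the interval. We show, by downward induction on $j$, that an interval on which $j$ points persist has length at most a constant $N_j$. Corrals do not repeat, so $N_n=1$. The theorem is the case $j=0$.

Let a set $B$ of $j<n$ points persist on $I$, and put $N'=N_{j+1}+1$. No other point persists for $N'$ consecutive times of $I$. Let $I^\circ$ be $I$ without its first $N'$ times. For $\tau\in I^\circ$, every point of $Q_\tau\setminus B$ entered during the preceding $N'$ cycles.

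*Stretching the heights.* Put $H=\operatorname{Min}_{\tau\in I}\gamma_\tau\ge ct$, and

$$\hat p=\big(1,\ a(p),\ h(p)/H\big),\qquad \nu_\tau=\big(x_\tau\eta_\tau+|R_\tau|^2,\ -R_\tau,\ -x_\tau H\big).$$

Then $\nu_\tau^{\rm T}\hat p=X_\tau^{\rm T}(X_\tau-p)$. Taking $p=Z_\tau$ bounds the first component of $\nu_\tau$, and (3.1) gives

$$|\nu_\tau|\lesssim\gamma_\tau,\qquad |\hat Z_\tau|\lesssim1.$$

Let $\|z\|$ be the distance from $z$ to the linear span of $\{\hat p:p\in B\}$. Each $\nu_\tau$ annihilates that span, so $|\nu_\tau^{\rm T}z|\lesssim\gamma_\tau\|z\|$.

For $\tau\in I^\circ$, list $(Q_\tau\cup\{Z_\tau\})\setminus B$ as $p_1,\dots,p_l$, in the order of their latest entry times $\tau_1<\dots<\tau_l=\tau$. The functional $\nu_{\tau_i}/\gamma_{\tau_i}$ vanishes on $\hat p_1,\dots,\hat p_{i-1}$ and equals $1$ on $\hat p_i$. The matrix of these functionals on these vectors is therefore triangular, with unit diagonal and bounded entries. Its inverse is bounded, so for all real $\lambda_i$,

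$$\Big\|\sum_i\lambda_i\hat p_i\Big\|\asymp\operatorname{Max}_i|\lambda_i|.\tag{3.2}$$

Put $o=(1,0,0)$ and $v=(0,0,1)$. Choose $\eta^*$ to minimize $\|o+(\eta^*/H)v\|$, and call the minimum $s$. Applying $\nu_\tau$ gives

$$\big|x_\tau(\eta_\tau-\eta^*)+|R_\tau|^2\big|\lesssim\gamma_\tau s.\tag{3.3}$$

Since $\hat X_\tau=o+(\eta_\tau/H)v+(0,R_\tau,0)$, we have $\|\hat X_\tau\|\ge s-|R_\tau|$. By (3.2), the largest weight outside $B$ is at least $c'(s-|R_\tau|)$, for a constant $0<c'\le1$.

Let $\mu_\tau$ be the largest change, from time $\tau$ to time $\tau+1$, in the weight of a point outside $B$. If the sum of $\mu_\tau+|R_\tau|$ over $N'$ consecutive times of $I^\circ$ were less than $c's$, the heaviest point outside $B$ at the first of those times would persist on all of them. That is impossible. So for any interval $I'\subseteq I^\circ$:

$$\text{if } s>0\text{ and }\sum_{\tau\in I'}(\mu_\tau+|R_\tau|)\lesssim s,\quad\text{then } |I'|\lesssim N'.\tag{3.4}$$

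Call $\tau\in I^\circ$ *shallow* if $\gamma_\tau\le DH$, where $D$ is a large constant to be fixed next.

*An interval with no shallow time.* Discard its first $N'$ times and its last. At each remaining time $\tau$, all the entry times $\tau_i$ above are not shallow. Put $v$ in front of the vectors $\hat p_i$. In front of the functionals put $-\nu_\sigma/(x_\sigma H)$, where $\gamma_\sigma=H$; it is bounded and equals $1$ on $v$. The enlarged matrix is again bounded and unit triangular, except for the entries $\nu_{\tau_i}^{\rm T}v/\gamma_{\tau_i}$, which have magnitude at most $1/D$. For large $D$, therefore, (3.2) holds with $v$ included, with constants independent of $D$. Applying it to $\hat X_{\tau+1}-\hat X_\tau$ and to $\hat X_\tau$, after moving the multiples of $v$ to one side, gives

$$\mu_\tau+\frac{|\eta_{\tau+1}-\eta_\tau|}{H}\lesssim|R_\tau|+|R_{\tau+1}|,\qquad \frac{|\eta_\tau-\eta^*|}{H}\lesssim s+|R_\tau|.\tag{3.5}$$

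By Lemma 2.1 and $H<\gamma_\tau/D$,

$$|R_\tau|^2-|R_{\tau+1}|^2\ \ge\ \pi_\tau-2|\eta_{\tau+1}-\eta_\tau|\ \ge\ \frac{\gamma_\tau^2}{9(n+1)}-\frac{C\gamma_\tau}{D}\big(|R_\tau|+|R_{\tau+1}|\big).$$

As $|R_\tau|\lesssim\gamma_\tau$, this forces $|R_{\tau+1}|\lesssim\gamma_\tau$. For large $D$ it then gives $|R_\tau|^2-|R_{\tau+1}|^2\gtrsim\gamma_\tau^2$. Thus $|R_\tau|\asymp\gamma_\tau$, and $|R_\tau|$ decreases geometrically.

By (3.3) and (3.5), $|R_\tau|^2\lesssim|R_\tau|s+|R_\tau|^2/D$, so $0<|R_\tau|\lesssim s$ for large $D$. We now fix $D$. Summing the geometric series and using (3.4), we find that the interval has length $O(N')$.

*The interval between the first and last shallow times.* Call those times $\alpha<\omega$. At both of them $|R_\tau|\lesssim H$, and $|\eta_\tau-\eta^*|\lesssim H(s+H)$ by (3.3). Hence

$$\sum_{\alpha\le\tau<\omega}\pi_\tau=|X_\alpha|^2-|X_\omega|^2\lesssim H(s+H).\tag{3.6}$$

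Each $\pi_\tau\gtrsim\gamma_\tau^2\ge H^2$, so $\omega-\alpha$ is bounded if $s\le H$. Suppose $s>H$. We have $|R_\tau|\lesssim\gamma_\tau^2/H\lesssim\pi_\tau/H$. Since $x_\tau\ge c$, also

$$|\eta_{\tau+1}-\eta_\tau|\lesssim\pi_\tau+|R_\tau|^2+|R_{\tau+1}|^2\lesssim\pi_\tau+\pi_{\tau+1}.$$

By (3.2), then, $\mu_\tau+|R_\tau|\lesssim(\pi_\tau+\pi_{\tau+1})/H$. By (3.6) the sum over $\alpha\le\tau\le\omega-2$ is $O(s)$, and (3.4) gives $\omega-\alpha\lesssim N'$.

The interval $I^\circ$ consists of at most two intervals of the first kind and one of the second (possibly a single time). This completes the induction.

The theorem already settles Type 0 in fixed dimension.

**Corollary 3.2** (Interior origin). *If $P$ lies in the unit ball and $C(P)$ contains the ball of radius $r$ about the origin, then $T$ is bounded in terms of $n$ and $r$ alone.*

*Proof.* Replacing each $p$ by $(p,1)/\sqrt2$ does not change the run. Take $U$ along the new axis and $d=1/\sqrt2$, so that all heights vanish. Before termination, $\gamma_\tau\ge r|a(X_\tau)|/\sqrt2>0$. Apply Theorem 3.1 with $t$ the least of these values $|a(X_\tau)|$.

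If the origin is interior to $K$, the hypothesis holds for a fixed $r$ except with probability exponentially small in $m$. There are at most $(m+1)^{n+1}$ corrals, so $\mathrm E\,T$ is bounded.

## 4. The bound: probability

Each choice of the algorithm depends on all the earlier ones. We avoid that dependence by proving statements about all the corrals it could use. As in [1], the natural neighborhood of a point is described by

$$M(p)=\{z:p+z\in K,\ p-z\in K\}.$$

Let $L$ exceed a large constant, and put $\Lambda=(\log L)^2$. Call $p$ *low* if $h(p)\le L^2u$, and *marginal* if it is low and $\operatorname{vol}M(p)\le2\Lambda/m$. For low $p$, the set $p+M(p)$ lies in

$$S=\{p\in K:h(p)\le2L^2u\}.$$

For $p\in K$, the component of $p-X^*$ orthogonal to $G$ is $O(h(p))$, since this is true at the vertices. Hence $\operatorname{vol}S\lesssim L^{2q}/m$.

The *companions* of a sample point $p$ are the other marginal sample points, together with the point of least norm in $P\setminus\{p\}$. Its *test functions* are the following functions of $p$:

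$$f(Q\cup\{p\})-f^*,\qquad f(Q\cup\{p\})-f(Q'),\qquad h(p)-h(p').$$

Here $p'$ is a companion, and $Q,Q'$ are affinely independent sets of companions with $|Q|<n$ and $|Q'|\le n$.

**Lemma 4.1** (Good samples). *There is a constant $C$ such that, for $1\le\kappa\le L$, the following hold with probability at least $1-\Lambda^C/\kappa$.*

(i) *An open halfspace containing no sample point meets $S$ in volume less than $\Lambda/m$.*

(ii) *At most $\Lambda^C$ sample points are marginal, and every low sample point has $\operatorname{vol}M(p)\ge1/(\kappa m)$.*

(iii) *For every marginal sample point $p$, every test function $\varphi$ of $p$, and every $z\in M(p)$,*

$$|z^{\rm T}\nabla\varphi(p)|\le\kappa|\varphi(p)|.$$

*Proof.* (i) We use the $\epsilon$-net theorem [9]. For $r$ independent points from a distribution in $n$-space, with $\epsilon r\ge8$, the probability that some open halfspace of measure at least $\epsilon$ contains none of them is at most $2(2r+1)^{n+1}2^{-\epsilon r/2}$.

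We may suppose $\operatorname{vol}S\ge\Lambda/m$. The number $r$ of sample points in $S$ is then within a factor two of its mean, except with probability $O(e^{-c\Lambda})$. Given such an $r$, apply the theorem to the distribution conditioned on $S$. We have $r\lesssim L^{2q}$ and $\epsilon r\gtrsim\Lambda$, so (i) fails with probability $O(1/L)$.

(ii) Partition the interior of $K$ into *cells*, according to the dyadic interval containing the distance to each facet hyperplane. If $p,p'$ lie in one cell, then $p'\in p+M(p)$ and $M(p')\subseteq2M(p)$.

A convex subset of $S$ with relative volume $\theta$ has, in every direction, at least $\theta/n$ times the width of $S$. (Compare both volumes with the largest section of $S$ perpendicular to that direction.) Apply this to $p+M(p)$, where $p$ is low and $\operatorname{vol}M(p)\ge x/m$. If $\ell$ is the distance to a facet hyperplane, that set has width at most $2\ell(p)$ in the corresponding direction, and so

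$$\ell(p)\le\operatorname{Max}_S\ell\le\big(1+CL^{2q}/x\big)\ell(p).$$

Such points therefore occupy at most $(C\log(2+L^{2q}/x))^C$ cells.

A cell containing a point with $\operatorname{vol}M(p)\le2x/m$ has volume at most $2x/m$. So the expected number of low sample points with $x\le m\operatorname{vol}M(p)\le2x$ is $O\big(x\log^C(2+L^{2q}/x)\big)$. Summing over dyadic $x\le2\Lambda$ bounds the expected number of marginal points by a power of $\Lambda$, and the binomial tail bound gives the first assertion. Summing over dyadic $x\le1/\kappa$ gives the second.

(iii) Fix an index $j$ and condition on the other points. In view of (ii), we need consider only $\Lambda^{O(1)}$ test functions, all now fixed, and $\Lambda^{O(1)}$ cells for $P_j$.

In each such cell choose a marginal point $p^\circ$, and vectors $z_1,\dots,z_n\in M(p^\circ)$ of largest determinant. The parallelepiped $\Pi=\{\sum s_iz_i:|s_i|\le1\}$ contains $M(p^\circ)$ and has volume $O(\Lambda/m)$. The cell lies in $p^\circ+\Pi$, and $M(p)\subseteq2\Pi$ throughout the cell. Failure of the inequality at $p$ thus implies

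$$|z_i^{\rm T}\nabla\varphi(p)|>\frac{\kappa}{2n}|\varphi(p)|\quad\text{for some }i.$$

On a line parallel to $z_i$, the function $\varphi$ is a ratio of polynomials of degree at most two in $s_i$. Unless it vanishes identically, its logarithmic derivative is a sum of at most four terms $\pm1/(s_i-\zeta)$. The last inequality can hold only within $8n/\kappa$ of one of the numbers $\zeta$. Hence it holds on a fraction $O(1/\kappa)$ of $p^\circ+\Pi$.

The conditional probability of failure is at most $\Lambda^{O(1)}/(\kappa m)$. Summing over $j$ completes the proof.

By (i), *every low sample point on the boundary of $C(P)$ is marginal*, because half of $p+M(p)$ lies in an empty open halfspace. This applies to every low point chosen as $Z_\tau$.

## 5. Counting the cycles

Define the *excess* of a point, and three associated quantities, by

$$e_\tau(p)=Y_\tau^{\rm T}p-\operatorname{Min}_{p'\in K}Y_\tau^{\rm T}p',$$

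$$\delta_\tau=e_\tau(X_\tau),\qquad e_\tau=e_\tau(Z_\tau),\qquad \Gamma_\tau(t)=\operatorname{vol}\{p\in K:e_\tau(p)<t\}.$$

Thus $\gamma_\tau=\delta_\tau-e_\tau$, and every point of $Q_\tau$ has excess $\delta_\tau$. Let $y_\tau$ be the component of $Y_\tau$ parallel to $G$. We need four elementary estimates.

First,

$$\delta_\tau\asymp|y_\tau|+h(X_\tau).\tag{5.1}$$

The right side is of order $|X_\tau-X^*|$, and $\delta_\tau\le3|X_\tau-X^*|$ by the optimality of $X^*$. For the lower estimate, compare $X_\tau$ with the point of $G$ at a small fixed distance from $X^*$ in the direction $-y_\tau$.

Second, for $p\in K$,

$$h(p)\lesssim e_\tau(p)\tag{5.2}$$

as soon as $X_\tau$ is close to $X^*$, since the vertices off $G$ then have excess bounded away from zero. For $\tau\ge\sigma$ we have

$$\tfrac12|X_\tau-X^*|^2+d\,h(X_\tau)=f(Q_\tau)-f^*\le\delta_\sigma.\tag{5.3}$$

So (5.2) holds from time $\sigma$ on if $\delta_\sigma\le c_1$, a sufficiently small constant.

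Third,

$$\Gamma_\tau(t)\gtrsim t^n/\Delta^k\qquad\text{if }\delta_\tau\le\Delta\text{ and }t\le\operatorname{Min}\{1,\Delta\}.\tag{5.4}$$

With $\theta=\operatorname{Min}\{1,\Delta\}/2$, the set $(1-\theta)G+\theta K$ has volume $\gtrsim\theta^q$, and the excess on it is $O(\theta)$. Shrink it toward a point of zero excess, in a ratio of order $t/\theta$.

Fourth, let $K$ be a box. Then $G$ is obtained by fixing $q$ coordinates, which we call *normal*; the other $k$ are *lateral*. The normal components of $Y_\tau$ have fixed signs and magnitudes of order one. Hence (5.2) holds at all times, and

$$\Gamma_\tau(t)\asymp\operatorname{Min}\{1,t\}^q\prod_{i\text{ lateral}}\operatorname{Min}\{1,t/|Y_{\tau i}|\}.\tag{5.5}$$

In this case $M(p)$ is a box whose half-sides $\rho_i(p)$ are the distances from the coordinates of $p$ to the nearer ends of their intervals.

Suppose that (5.2) holds and that $e_\tau\le t<\delta_\tau/2$. Then $0\le h(Z_\tau)\lesssim t$ and $\gamma_\tau\ge\delta_\tau/2\gtrsim t+|X_\tau-X^*|$. Theorem 3.1 therefore supplies a constant $N$, independent of $t$, such that

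$$e_\tau\le t<\delta_\tau/2\ \text{ holds for at most } N\text{ consecutive times.}\tag{5.6}$$

Having fixed $N$, set

$$\beta=(2n)^{-N-1},\qquad \kappa=L^{\beta/2}.$$

Call $L$ *good* if the conclusions of Lemma 4.1 hold with this $\kappa$.

**Lemma 5.1** (Low entries). *Assume* (a) *or* (b) *of Theorem 2.2. Let $L$ be good and larger than a suitable constant, let $\Delta=Lu$, and suppose $\delta_\sigma\le\Delta\le c_1$. Then, as long as the algorithm runs,*

$$e_\tau\le L^{-\beta}\Delta\quad(\sigma\le\tau\le\sigma+N),\qquad e_\tau\le\kappa^4\Delta\quad(\tau\ge\sigma).$$

*Every point of every corral from time $\sigma$ on is marginal, except possibly the starting point in case* (a).

*Proof.* Put $b_i=(2n)^{-i-1}$. Let $t_i=L^{-b_i}\Delta$ for $0\le i\le N$, and $t_i=\kappa^4\Delta$ for $i>N$. This sequence is nondecreasing. We prove $e_{\sigma+i}\le t_i$ by induction, writing $\tau=\sigma+i$.

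By (5.2), the points of $Q_\sigma$ have height $O(\Delta)$, and those that have entered since have height $O(\kappa^4\Delta)$. All are low, and hence marginal, with the stated exception. The set $\{p\in K:e_\tau(p)<t_i\}$ likewise lies in $S$. By Lemma 4.1(i), it suffices to show

$$\Gamma_\tau(t_i)\ge\Lambda/m.\tag{5.7}$$

For $i=0$, (5.4) gives $\Gamma_\tau(t_0)\gtrsim L^{q-1/2}/m$, which is enough. Let $i\ge1$.

*Case* (a). Let $p$ be the point of greatest weight in $Q_\tau\setminus Q_\sigma$. It entered at or after time $\sigma$, so it is marginal and has height $O(t_{i-1})$. When the right side of (2.1) is expanded in the weights of $X_\tau$, the points of $Q_\sigma$ contribute nothing. Thus

$$0<f(Q_\sigma)-f(Q_\tau)\le nw_p\Delta.$$

Apply Lemma 4.1(iii) to the test function $f(Q_\tau)-f(Q_\sigma)$ of $p$. By (2.2), for every coordinate $j$,

$$w_p|Y_{\tau j}|\rho_j(p)\le\kappa nw_p\Delta.\tag{5.8}$$

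The weight cancels, however small it is. This is what makes near-degeneracy harmless.

Write $\bar t=\operatorname{Min}\{1,t\}$ and $x=t_i/(\kappa\Delta)$. From (5.5), (5.8) and Lemma 4.1(ii),

$$\Gamma_\tau(t_i)\gtrsim\bar t_i^{\,q}\prod_{j\text{ lateral}}\operatorname{Min}\{1,x\rho_j(p)\},\qquad \prod_{j\text{ lateral}}\rho_j(p)\gtrsim\frac1{\kappa m\,\bar t_{i-1}^{\,q}}.$$

If $i\le N$, then $x\le1$ and $t_i\le1$, so

$$m\Gamma_\tau(t_i)\gtrsim L^{qb_{i-1}-nb_i}\kappa^{-k-1}\ge L^{n\beta/2}.$$

If $i>N$, then $x=\kappa^3$, and the first product is at least $\operatorname{Min}\{1,x\prod_j\rho_j(p)\}$. Hence

$$m\Gamma_\tau(t_i)\gtrsim\operatorname{Min}\{m,L^q,\kappa^2\}.$$

Since $L\lesssim m$, either estimate gives (5.7).

*Case* (b). Every $p\in Q_\tau$ is marginal. Lemma 4.1(iii), applied to $f(Q_\tau)-f^*$, gives with (2.2) and (5.3)

$$w_p|Y_\tau^{\rm T}z|\le\kappa\Delta\qquad(z\in M(p)).$$

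Write $p=\sum_V\lambda_{pV}V$ as a convex combination of the vertices of $K$. Then $\lambda_{pV}(V-p)\in M(p)$. With $\alpha_V=\sum_pw_p\lambda_{pV}$, we obtain

$$X_\tau=\sum_V\alpha_VV,\qquad \alpha_V|Y_\tau^{\rm T}(V-X_\tau)|\le n\kappa\Delta.$$

Let $W$ be the set of vertices with $\alpha_V\ge\theta$. By (5.3), $X^*$ is within $O(\theta+\sqrt{c_1})$ of $C(W)$. There are finitely many such hulls, so $X^*\in C(W)$ if the constants $\theta$ and $c_1$ are small enough. As $G$ is a face, $X^*\in C(W\cap G)$. By general position and Carathéodory's theorem, $W\cap G$ affinely spans $G$.

It follows that $|y_\tau|\lesssim\kappa\Delta$. Then $\delta_\tau\lesssim\kappa\Delta$ by (5.1) and (5.3), and (5.4) gives

$$m\Gamma_\tau(t_i)\ge m\Gamma_\tau(t_0)\gtrsim L^{q-1/2}\kappa^{-k}\ge L^{1/4}.$$

This proves (5.7), and the lemma.

*Proof of Theorem 2.2.* Let $L$ range over the powers of two exceeding a large constant. Let $L_0$ be the least such that every $L\ge L_0$ is good. Summing the bound of Lemma 4.1 gives, uniformly in $m$,

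$$\Pr\{L_0>x\}\lesssim x^{-\beta/4}.$$

It is therefore enough to prove

$$T\le C\log\log m+(\log L_0)^C.\tag{5.9}$$

If $L_0u>c_1$, use the least $L\ge\operatorname{Max}\{L_0,m\}$, for which $\log L\lesssim\log L_0$. All of $K$ is low, so every corral consists of marginal points and perhaps the starting point. Corrals have at most $n$ points and do not repeat, so Lemma 4.1(ii) gives (5.9).

Otherwise a value $L\asymp m$ with $S=K$ is good. By (5.4) and Lemma 4.1(i), $e_\tau\lesssim(\log^2m/m)^{1/n}$ at all times. Lemma 2.1 then shows that $\delta_\sigma\le c_1/2$ at some time $\sigma=O(1)$. Thus $\delta_\sigma\le Lu\le c_1$ for some $L\ge L_0$.

Whenever this last condition holds, Lemma 5.1 and (5.6) produce, within $N$ further cycles, either termination or a time with

$$\delta_\tau\le2L^{1-\beta}u.$$

We may then replace $L$ by a power of two between $L_0$ and $\operatorname{Max}\{L_0,L^{1-\beta/2}\}$. After $O(\log\log m)$ such rounds, $L=L_0$. By the last assertion of Lemma 5.1, all later corrals are drawn from $(\log L_0)^{O(1)}$ points. This proves (5.9).

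## 6. Sharpness

*Proof of Theorem 2.3.* Apply Lemma 4.1 with $L=m$, and with $\kappa$ a sufficiently large fixed power of $\log m$. Its conclusions hold with probability tending to one, and $S=K$. Put

$$r_\tau=\operatorname{Min}\{1,|y_\tau|\}/u.$$

We show that $r_\tau$ starts large, ends small, and cannot fall quickly.

*The start.* For small $x$, the set $\{p\in K:|p|^2\le d^2+x\}$ has volume of order $x^{q+k/2}$. Take $x^{q+k/2}=(\log m)/m$. With probability tending to one this set contains a sample point. The part of it with lateral component shorter than $\sqrt x/\log^2m$ has volume $o(1/m)$, and with probability tending to one contains none. So the starting point has height $O(x)$ and lateral component of length at least $\sqrt u$. Hence $\log r_0\gtrsim\log m$.

*One cycle.* Let $p=Z_\tau$, and let $\rho$ be the largest $\rho_i(p)$ over the normal coordinates. Put

$$\bar e=\operatorname{Min}\{1,e_\tau\},\qquad \Theta=\prod_{i\text{ lateral}}\operatorname{Min}\{1,e_\tau/|Y_{\tau i}|\}.$$

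No sample point has excess below $e_\tau$, and $\rho_i(p)\le\operatorname{Min}\{1,e_\tau/|Y_{\tau i}|\}$. Lemma 4.1(i), (ii) and (5.5) therefore give

$$\bar e^{\,q}\Theta\lesssim\kappa/m,\qquad \rho^q\Theta\gtrsim1/(\kappa m).\tag{6.1}$$

Thus $\bar e\lesssim\kappa^2\rho$. Also $\Theta\lesssim\bar e/(r_\tau u)$, whence

$$\rho^{q+1}\gtrsim r_\tau u^{q+1}/\kappa^3.\tag{6.2}$$

The next corral contains $p$. It also contains another point $p'$, since its nearest point has smaller norm than every point of $P$. By Lemma 4.1(iii),

$$\rho\lesssim\kappa|h(p)-h(p')|.\tag{6.3}$$

All entering points have height $O((\log^2m/m)^{1/n})$, so all the heights involved are at most a negative power of $m$. Thus $\rho\asymp h(p)$, and (6.3) gives $h(p)+h(p')\lesssim\kappa|h(p)-h(p')|$. From $X_{\tau+1}^{\rm T}(p-p')=0$ we have

$$d\,|h(p)-h(p')|=|(X_{\tau+1}-X^*)^{\rm T}(p-p')|\lesssim|y_{\tau+1}|+h(X_{\tau+1})\big(h(p)+h(p')\big).$$

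The last term is negligible against the left side, so

$$|y_{\tau+1}|\gtrsim|h(p)-h(p')|.\tag{6.4}$$

Together, (6.2)–(6.4) give $r_{\tau+1}\gtrsim r_\tau^{1/(q+1)}/\kappa^3$. Consequently

$$\log r_\tau\ge(q+1)^{-\tau}\log r_0-O(\log\kappa).$$

*The end.* At termination $e_T\ge\delta_T\gtrsim|y_T|$, so $\Theta\gtrsim1$. By (6.1), $\bar e\lesssim\kappa u$, and hence $r_T\lesssim\kappa$. It follows that $(q+1)^T\gtrsim\log m/\log\log m$, which proves the theorem.

## 7. The simplex method

Wolfe observed that his algorithm and the simplex method take similar numbers of steps [14, Section 11]. Consider the linear program

$$\operatorname{Min}\Big\{\sum_jc_jw_j:\ \sum_jw_jA_j=b,\ \sum_jw_j=1,\ w\ge0\Big\}.\tag{7.1}$$

Let $n\ge2$, let the $m$ columns $(c_j,A_j)$ be independent and uniform in $[0,1]^n$, and fix any $b\in(0,1)^{n-1}$. Start from a fixed nondegenerate feasible basis of artificial columns in $[0,1]^n$, whose costs are positive and not all equal. Artificial columns are discarded when they leave the basis. Dantzig's rule brings in a column of most negative reduced cost.

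**Theorem 7.1** (Dantzig's rule). *Under these assumptions the expected number of pivots is $\Theta(\log\log m)$, with constants depending on $n$, $b$ and the starting basis. With probability tending to one, the final basis has no artificial column and solves* (7.1).

*Proof.* After a common scaling, the points $(c_j,A_j-b)$ are uniform in a box $K$ inside the unit ball. Let $h$ be the first coordinate, $G$ the bottom facet, $q=1$, and $f^*=0$. Let $Q_\tau$ be the basis and $X_\tau$ the point where $A(Q_\tau)$ meets the first axis. Put $f(Q_\tau)=h(X_\tau)$, and let $Y_\tau=(1,y_\tau)$ be normal to $A(Q_\tau)$. Dantzig's rule minimizes $Y_\tau^{\rm T}p$ over the sample. Almost surely all pivots are nondegenerate.

Relation (2.1) holds, with equality on the right. By Cramer's rule, $f$ is a ratio of affine functions of any one column. Differentiating $X_\tau=\sum w_pp$ and multiplying by $Y_\tau$ gives (2.2). So Lemma 4.1 holds, with $f$ used only for bases and with the artificial columns counted as companions. Relations (5.1), (5.2) and (5.5) are immediate, and (5.5) implies (5.4).

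Theorem 3.1 holds with (3.1) replaced by

$$|h(Z_\tau)|\le t,\qquad \gamma_\tau\ge c(t+|y_\tau|).$$

In its proof take $R_\tau=0$, replace $x_\tau$ by $1$, and put $\nu_\tau=(\eta_\tau,-y_\tau,-H)$. Then (3.2)–(3.5) follow as before. In an interval with no shallow time, (3.5) gives $\eta_{\tau+1}=\eta_\tau$, which is impossible, so such an interval has at most $N'+1$ times. Between two shallow times $\eta_\tau$ strictly decreases, by a total of $O(Hs)$ according to (3.3). Thus $s>0$, and $\sum\mu_\tau\lesssim s$ by (3.2), so (3.4) applies. This establishes (5.6).

Case (a) of Lemma 5.1 uses nothing else, and does not need $c_1$ to be small. Take $c_1=2\delta_0$. The rounds in the proof of Theorem 2.2 then begin at time zero, and give the upper bound.

For the lower bound, $y_0$ is a fixed nonzero vector, so $r_0\asymp m$. Relations (6.1)–(6.3) are unchanged, and (6.4) follows directly from $Y_{\tau+1}^{\rm T}(p-p')=0$. The argument of Section 6 therefore applies. It also shows that $\delta_T\lesssim\kappa/m$ with probability tending to one. By (5.2), every column of the final basis then has cost $O(\kappa/m)$, which excludes the artificial columns.

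## 8. Possible improvements

Our constants grow very rapidly with $n$. The theorems determine the growth in $m$, but they do not predict the entries of Wolfe's tables, where $m\le160$. Whether the coefficient of $\log\log m$ can be taken polynomial in $n$ remains open.

For polytopes other than boxes we have proved only an upper bound, and only with general position and a vertex start. Inequality (5.8) has an analogue in every polytope. What is special to the box is that a bound on the prices obtained near one corner controls the volume cut off at every other corner. We do not know whether a degenerate position of some other polytope can require more than order $\log\log m$ cycles.
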